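# Provable Low Rank Plus Sparse Matrix Separation Beyond the Convex Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact separation of a $d\times d$ matrix of rank $r$ from sparse corruptions, assuming only standard $\mu$-incoherence. Each entry is corrupted independently with probability $\alpha$, and an adversary then chooses the corrupted values. When $\mu r\gg\sqrt d$, the nuclear norm plus $l_1$ relaxation can fail for every tuning once $\alpha$ exceeds order $d/(\mu r)^2$. We give a polynomial time algorithm that reaches the square root of this limit, $\sqrt d/(\mu r)$, up to a factor $(d/\mu r)^{o(1)}$. It converges linearly for all $\mu r\lesssim d/\log d$ and every condition number. At the largest ranks, the tolerated number of corruptions per row rises from polylogarithmic to $\sqrt d$. The underlying theorem is deterministic. It also shows that, under restricted orthogonality, the classical limit of order $d/(\mu r)$ corruptions per row and column need only be imposed on the corruptions *shared by two* rows or columns.

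**Keywords:** Robust PCA, Low Rank Models, Joint Incoherence, Restricted Orthogonality, Schatten Norms

**AMS subject classifications:** 15A83, 62H25, 90C26, 60B20

## 1 Introduction

Robust principal component analysis (RPCA) asks for a low rank matrix $L^*=U\Sigma V^T$, given a matrix $M$ that differs from it on an unknown sparse set of entries. The standard estimator [2, 3] is the convex relaxation

$$\min_X\ \|X\|_*+t\|M-X\|_1. \tag{1}$$

The nuclear norm shrinks the solution in the direction $UV^T$, and the $l_1$ term must resist this bias in every entry. Guarantees for (1) with many corruptions therefore assume *joint incoherence*, which bounds the entries of $UV^T$ by about $1/\sqrt d$. This excludes every positive semidefinite matrix of rank well above $\sqrt d$.

In sparse regression, Loh and Wainwright [10] showed that removing the bias also removes the corresponding incoherence assumption. Sagan and Mitchell [1] brought unbiased regularizers to low rank plus sparse models. Their analysis uses standard incoherence and a restricted orthogonality property (ROP), with no condition on $UV^T$. For RPCA, however, they allow only the classical fraction of order $1/(\mu r)$ of corrupted entries. Random patterns satisfy the ROP at far higher densities. This raises the question of whether an efficient unbiased method can recover matrices that are far out of reach of (1).

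For a constant fraction of corruptions, Chen [6] gave a negative answer under the planted clique conjecture. We show that the answer is positive, by a polynomial factor, as soon as the fraction is polynomially small.

### 1.1 Summary of Contributions

We observe

$$M=L^*+S^*+\mathcal E\in\mathbb R^{d\times d},$$

where $S^*$ is an arbitrary matrix supported on an unknown set $\Omega$, and $\mathcal E$ is noise. The matrix $L^*$ has rank $r\ge1$ and compact singular value decomposition $U\Sigma V^T$. We assume only that

$$\max_i\|U_{i:}\|_2^2\le\nu,\qquad \max_j\|V_{j:}\|_2^2\le\nu,\qquad \nu=\frac{\mu r}{d}=\frac1m. \tag{2}$$

Theorem 1 is a deterministic convergence and stability bound for a new algorithm. It has two consequences for exact recovery when $\mathcal E=0$. Throughout, $c$ and $C$ denote positive universal constants.

* **Deterministic patterns (Theorem 2).** Under the ROP, it suffices that any two rows, and any two columns, share at most $cm$ corrupted positions. This order is optimal.
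* **Random patterns (Theorem 3).** If $\Omega$ contains each entry independently with probability $\alpha\le c$, it suffices that $m\ge C\log d$ and
$$\alpha\le \frac{\sqrt d}{\mu r}\,e^{-C\sqrt{\log m}}.$$

Proposition 1 shows that (1) can fail for all $t$ when $\alpha\ge 2d/(\mu r)^2$. Table 1 compares these bounds.

**Table 1.** Order of the number of corruptions per row tolerated for all $L^*$ satisfying (2), when $\log d\lesssim m\le\sqrt d$.

| | general $m$ | $\mu r=d^{3/4}$ | $\mu r\asymp d/\log d$ |
|---|---|---|---|
| Guarantees for arbitrary patterns [4, 5, 7] | $m$ | $d^{1/4}$ | $\log d$ |
| Ceiling for (1), even for random patterns | $m^2$ | $d^{1/2}$ | $\log^2 d$ |
| Theorem 3, random patterns | $m^{1-o(1)}\sqrt d$ | $d^{3/4-o(1)}$ | at least $\sqrt d$ |

The algorithm alternates between two ways of measuring the error. A matrix supported on a pattern with few four-cycles has a Schatten norm controlled by its row and column norms. Conversely, incoherence turns an estimate with small Schatten error into one with much smaller row and column errors. We show that the round trip is a contraction. We also keep the $l_1$ norms of the rows and columns of the error small, so that the error meets only a small share of the four-cycles of $\Omega$.

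### 1.2 Related Works

Deterministic guarantees for (1) began with [3]. A fraction of order $1/(\mu r)$ per row and column was reached in [4, 5], and by nonconvex methods in [7, 8]. General thresholding rules are analyzed in [9] under a smaller fraction. For random patterns, [2, 5] allow a constant fraction under joint incoherence, and [13] uses an entrywise bound on $L^*$ in its place. The recent works [11, 12] prove local optimality or local convergence for unbiased formulations. Chen [6, Theorem 3] proves planted clique hardness at $\alpha=1/3$ and $\mu r\ge d^{1/2+\epsilon}$, in the symmetric model. To our knowledge, no polynomial time algorithm was previously known to pass the ceiling of (1) for all matrices satisfying (2).

Several ideas below come from earlier work.

* The ROP is taken from [1], although we use none of the theorems there.
* Bounding Schatten norms by counting paths in the support is due to Harcharras, Neuwirth and Oleszkiewicz [14]. Our Lemma 2 refines their argument at $p=4$. A related idea gives the rank bounds for design matrices in [15].
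* Applying a spectral bound inside a neighborhood is a device from the planted clique literature [16].
* Fractional outlier weights under semidefinite constraints are standard in robust statistics [17].
* The restriction of our $l_1$ condition to the tangent space, and its dual certificate, appear in [11].

## 2 Alternating Norm Refinement Algorithm

We write $\|Z\|$, $\|Z\|_*$ and $\|Z\|_{S_p}$ for the spectral, nuclear and Schatten norms. The norms $\|Z\|_1$ and $\|Z\|_\infty$ are entrywise, as is the product $\circ$. The $j$th column of $Z$ is $Z_j$, and $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero.

The algorithm takes the bound $\nu$, an exponent $p\in(2,4]$, and three parameters $\alpha,\tau\ge0$ and $\lambda>0$ that describe the pattern (see Section 3.1). Set

$$\gamma=\frac12-\frac1p,\quad \beta=\lambda\nu^{1/p},\quad K=1+\tau+\alpha\beta^2,\quad \Lambda=400K^\gamma,\quad \varepsilon=10^{-8}.$$

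For $q\in\{1,2\}$ let $\|Z\|_{c,q}=(\sum_j\|Z_j\|_q^p)^{1/p}$. We measure errors by

$$N(Z)=\max\Big\{\|Z\|_{c,2},\ \|Z^T\|_{c,2},\ \frac{\|Z\|_{c,1}}\beta,\ \frac{\|Z^T\|_{c,1}}\beta\Big\},\qquad |||Z|||=\max\Big\{N(Z),\ \frac{\|Z\|_{S_p}}\Lambda\Big\}.$$

Thus $|||\cdot|||$ is a maximum of five norms, and $N$ is monotone in the absolute values of the entries. The low rank structure enters through the convex set

$$\mathcal K=\{P\in\mathbb R^{d\times d}:\ \|P\|\le1,\ \|P_j\|_2^2\le\nu\text{ for all }j\}.$$

It contains $P_*=VV^T$, which satisfies $L^*P_*=L^*$.

Given an iterate $X$ and an error radius $\delta$, put $Y=M-X$ and $\eta=\Lambda\delta$. Each of the following steps produces an estimate that is better in one norm.

**Step A (Schatten norm).** Find $W\in[0,1]^{d\times d}$ and, for every $(i,j)$, a matrix $R^{ij}$, such that

$$N((1-W)\circ Y)\le2\delta,\qquad \|R^{ij}\|\le\tau,$$
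$$\alpha+R^{ij}_{kl}\ge(W_{kj}+W_{il}+W_{kl}-2)_+\qquad(k\ne i,\ l\ne j).$$

Let $\Omega'=\{(i,j):W_{ij}\ge5/6\}$ and return $X+\mathcal P_{\Omega'^c}Y$.

**Step B (column $l_2$ norms).** Find $W\in[0,1]^{d\times d}$ and $\Gamma\succeq0$ such that

$$\|(1-W)\circ Y\|_{c,2}\le2\delta,\qquad\|\Gamma\|_{S_{p/2}}\le8\eta^2,$$
$$X^T\operatorname{diag}(W_j)X\preceq2\varepsilon^2X^TX+\Gamma\quad\text{for all }j.$$

Let $\hat P$ minimize $\|X+(1-W)\circ Y-XP\|_{c,2}$ over $P\in\mathcal K$, and return $X\hat P$.

**Step C (column $l_1$ norms).** Find $P\in\mathcal K$, $\Gamma\succeq0$ and matrices $A,G$ such that

$$\|\Gamma\|_{S_{p/2}}\le\eta^2,\qquad A_jA_j^T\preceq\nu\Gamma\quad\text{for all }j,$$
$$\|G\|_\infty\le1,\qquad\|G\|\le\lambda,\qquad\|G^TX\|_{S_p}\le\lambda\eta,$$
$$\sum_j\Big(\|M_j-(XP+A)_j\|_1-\langle G_j,M_j\rangle\Big)_+^p\le(2\varepsilon\beta\delta)^p. \tag{3}$$

Return $XP+A$.

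> **Algorithm 1: Alternating Norm Refinement (ANR).**
> Start from $L^0=0$ and a radius $\delta_0$. For $k=0,1,\dots$:
> 1. With $X=L^k$ and $\delta=\delta_k$, run Steps A, B and C. Also run Steps B and C on the transposed data, and transpose their outputs. This gives one estimate for each of the five norms in $|||\cdot|||$.
> 2. Let $L^{k+1}$ be any matrix within $\delta_k/4$ of each estimate, in the corresponding norm.
> 3. Set $\delta_{k+1}=\delta_k/2$.

When $\alpha=0$, we delete the two $l_1$ terms from $N$ and skip Step C. Then $\lambda$ and $\beta$ play no role.

An iteration consists of at most eight convex programs, each with $O(d^4)$ bounded variables and efficiently computable constraints. The ellipsoid method solves them in time polynomial in the input size and the number of digits of accuracy. As is customary for (1), we analyze exact solutions of these programs.

## 3 Analysis of ANR Algorithm

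### 3.1 Restricted Orthogonality and Mixing Properties

Let $\mathcal T$ be the tangent space at $L^*$, so that $\mathcal P_{\mathcal T^\perp}Z=(I-UU^T)Z(I-VV^T)$.

**Definition 1.** The pair $(L^*,\Omega)$ satisfies the *$\kappa$-ROP* if, for all $u$ in the column space and all $v$ in the row space of $L^*$,

$$\max_j\sum_{i:(i,j)\in\Omega}u_i^2\le\kappa\|u\|_2^2,\qquad\max_i\sum_{j:(i,j)\in\Omega}v_j^2\le\kappa\|v\|_2^2.$$

This is the condition $\|\mathcal P_\Omega\mathcal P_{\mathcal T}\|^2\le\kappa$ of [1], tested only on the matrices $ue_j^T$ and $e_iv^T$.

**Definition 2.** The pair $(L^*,\Omega)$ satisfies the *$l_1$-ROP with constant $\lambda$* if, for all $Z$,

$$\|\mathcal P_\Omega Z\|_1\le\tfrac12\|\mathcal P_{\Omega^c}Z\|_1+\lambda\|\mathcal P_{\mathcal T^\perp}Z\|_*. \tag{4}$$

**Definition 3.** The set $\Omega$ is *$(\alpha,\tau)$-mixing* if for every $(i,j)$ there is a matrix $R^{ij}$ with $\|R^{ij}\|\le\tau$ and

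$$\mathbf 1\{(k,j),(i,l),(k,l)\in\Omega\}\le\alpha+R^{ij}_{kl}\qquad(k\ne i,\ l\ne j).$$

View $\Omega$ as a bipartite graph. Mixing says that the edges between the neighbors of column $j$ and the neighbors of row $i$ have density at most $\alpha$, up to a spectral error $\tau$.

### 3.2 Main Result

**Theorem 1.** *Let $L^*$ satisfy (2) and let $S^*$ be supported on $\Omega$. Assume that $(L^*,\Omega)$ satisfies the $\varepsilon^2$-ROP and that $\Omega$ is $(\alpha,\tau)$-mixing. If $\alpha>0$, assume also the $l_1$-ROP with constant $\lambda$. Suppose that $\delta_0\ge|||L^*|||$ and*

$$(K\nu)^\gamma\le\varepsilon/400. \tag{5}$$

*Then for every $k$ with $\varepsilon\delta_k\ge|||\mathcal E|||$, all programs in iteration $k$ of Algorithm 1 are feasible, and any choice of solutions gives*

$$|||L^{k+1}-L^*|||\le2^{-(k+1)}\delta_0.$$

Without noise, the iterates converge to $L^*$ at rate $1/2$. With noise, they reach an error of at most $|||\mathcal E|||/\varepsilon$. No assumption is made on $UV^T$, on the singular values of $L^*$, or on the values of $S^*$.

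### 3.3 Proof of Main Result

We use five lemmas, proved in Section 3.4. The first two pass between Schatten norms and row and column norms.

**Lemma 1.** *For every matrix $B$ and every $P\in\mathcal K$,*

$$\|B\|_{c,2}\le\|B\|_{S_p},\qquad\|BP\|_{c,2}\le\nu^\gamma\|B\|_{S_p},\qquad\|\operatorname{diag}(BP)\|_p\le\sqrt\nu\,\|B\|_{S_p}.$$

**Lemma 2.** *If $Z$ is supported on an $(\alpha,\tau)$-mixing set, then*

$$\|Z\|_{S_p}\le2(1+\tau+\alpha\beta^2)^\gamma N(Z).$$

In the next three lemmas, the hypotheses of Theorem 1 hold, $\Delta=L^*-X$, and

$$|||\Delta|||\le\delta,\qquad|||\mathcal E|||\le\varepsilon\delta. \tag{6}$$

**Lemma 3.** *Step A is feasible, and its output $\hat L$ satisfies $\|\hat L-L^*\|_{S_p}\le\Lambda\delta/5$.*

**Lemma 4.** *Step B is feasible, and its output $\hat L$ satisfies $\|\hat L-L^*\|_{c,2}\le\delta/5$.*

**Lemma 5.** *If $\alpha>0$, Step C is feasible, and its output $\hat L$ satisfies $\|\hat L-L^*\|_{c,1}\le\beta\delta/5$.*

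*Proof of Theorem 1.* Suppose that $|||L^k-L^*|||\le\delta_k$, which is true for $k=0$. Then (6) holds in iteration $k$. All hypotheses are invariant under transposition, so Lemmas 3–5 place each estimate within $\delta_k/5$ of $L^*$ in its own norm. Hence $L^*$ is feasible in line 2 of the algorithm. By the triangle inequality, every feasible $L^{k+1}$ is within $\delta_k/4+\delta_k/5<\delta_{k+1}$ of $L^*$ in each of these norms. ∎

### 3.4 Proofs of Supporting Lemmas

*Proof of Lemma 1.* Let $Q=(B^TB)^{p/2}$. Jensen's inequality in an eigenbasis of $B^TB$ gives $\|Bx\|_2^p\le\|x\|_2^{p-2}x^TQx$. Summing over $x=e_j$ proves the first bound. Summing over $x=P_j$ gives

$$\|BP\|_{c,2}^p\le\nu^{\gamma p}\operatorname{tr}(P^TQP)\le\nu^{\gamma p}\operatorname{tr}Q,$$

which is the second. The third follows from $|(BP)_{jj}|\le\sqrt\nu\|B_{j:}\|_2$ and the first bound applied to $B^T$. ∎

*Proof of Lemma 2.* Put

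$$a_i=\max\{\|Z_{i:}\|_2,\|Z_{i:}\|_1/\beta\},\qquad b_j=\max\{\|Z_j\|_2,\|Z_j\|_1/\beta\},$$

omitting the $l_1$ terms if $\alpha=0$. We first show, allowing complex entries, that

$$\|Z\|_{S_4}^4\le K\Big(\sum_ia_i^4+\sum_jb_j^4\Big). \tag{7}$$

The left side is at most $\sum_{i,j,k,l}|Z_{ij}Z_{kj}Z_{kl}Z_{il}|$. The terms with $i=k$ or $j=l$ contribute at most $\sum a_i^4+\sum b_j^4$. Every other nonzero term has all four positions in the mixing set. In these terms, use $|Z_{ij}Z_{kl}|\le\frac12(|Z_{ij}|^2+|Z_{kl}|^2)$ and the symmetry $(i,j)\leftrightarrow(k,l)$. Their sum is at most

$$\sum_{i,j}|Z_{ij}|^2\sum_{k\ne i,\,l\ne j}|Z_{kj}|\,(\alpha+R^{ij}_{kl})\,|Z_{il}|\le(\alpha\beta^2+\tau)\sum_{i,j}|Z_{ij}|^2a_ib_j.$$

Since $a_ib_j\le a_i^2+b_j^2$, this proves (7).

We now interpolate. Let $\sigma=\sum a_i^p+\sum b_j^p$, so that $\sigma\le4N(Z)^p$. For complex $s$, define $Z(s)_{ij}=Z_{ij}\max(a_i,b_j)^s$ on the support of $Z$, and zero elsewhere. If $\operatorname{Re}s=(p-2)/2$, then

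$$\|Z(s)\|_{S_2}^2\le\sum_{i,j}|Z_{ij}|^2(a_i^{p-2}+b_j^{p-2})\le\sigma.$$

If $\operatorname{Re}s=(p-4)/4\le0$, the row and column quantities of $Z(s)$ are at most $a_i^{p/4}$ and $b_j^{p/4}$. Then (7) gives $\|Z(s)\|_{S_4}^4\le K\sigma$.

The weight $\theta=4\gamma$ satisfies

$$(1-\theta)\frac{p-2}2+\theta\,\frac{p-4}4=0,\qquad\frac{1-\theta}2+\frac\theta4=\frac1p.$$

The three lines theorem for Schatten norms [18, Chapter 2] therefore gives

$$\|Z\|_{S_p}\le\sigma^{(1-\theta)/2}(K\sigma)^{\theta/4}=K^\gamma\sigma^{1/p}\le2K^\gamma N(Z).\qquad∎$$

In the remaining proofs we use $Y=\Delta+\mathcal E+S^*$ and the following consequences of (5) and (6):

$$\|\Delta\|_{S_p}\le\eta,\qquad\nu^\gamma\eta\le\varepsilon\delta,\qquad N(\Delta+\mathcal E)\le2\delta. \tag{8}$$

*Proof of Lemma 3.* The indicator of $\Omega$ is a feasible $W$, by (8) and Definition 3.

Now take any feasible $W$. Three weights that are each at least $5/6$ have a sum exceeding $2$ by at least $1/2$. Thus the matrices $2R^{ij}$ show that $\Omega'$ is $(2\alpha,2\tau)$-mixing. Outside $\Omega'$ we have $1-W_{ij}\ge1/6$, so $N(\mathcal P_{\Omega'^c}Y)\le12\delta$.

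The matrix $Z=\mathcal P_{\Omega'^c}Y-\Delta-\mathcal E$ is supported on $\Omega\cup\Omega'$, and $N(Z)\le14\delta$. Applying Lemma 2 to its parts on $\Omega$ and on $\Omega'\setminus\Omega$ gives

$$\|Z\|_{S_p}\le28(1+2^\gamma)K^\gamma\delta\le62K^\gamma\delta.$$

Since $\hat L-L^*=Z+\mathcal E$, the error is at most $(62/400+\varepsilon)\Lambda\delta\le\Lambda\delta/5$. ∎

*Proof of Lemma 4.* Let $\Pi_j$ be the coordinate projection onto $\{i:(i,j)\in\Omega\}$. For any vector $h$, the ROP applied to $L^*h$ gives

$$\|\Pi_jXh\|_2\le\varepsilon\|L^*h\|_2+\|\Delta h\|_2\le\varepsilon\|Xh\|_2+2\|\Delta h\|_2. \tag{9}$$

Squaring shows that the indicator of $\Omega$, together with $\Gamma=8\Delta^T\Delta$, is feasible.

Take any feasible $(W,\Gamma)$. The residual at $P_*$ is

$$R:=X+(1-W)\circ Y-XP_*=Z+Q,$$

where $Z=(1-W)\circ Y-\Delta-\mathcal E$ and $Q=\mathcal E+\Delta P_*$. Outside $\Omega$ we have $Z=-W\circ F$, where $F=\mathcal P_{\Omega^c}(\Delta+\mathcal E)$. By (8) and Lemma 1,

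$$\|Z\|_{c,2}\le4\delta,\qquad\|F\|_{c,2}\le2\delta,\qquad\|Q\|_{c,2}\le2\varepsilon\delta,\qquad\|R\|_{c,2}\le5\delta.$$

Let $H=\hat P-P_*$ and $B=XH$. Optimality of $\hat P$ gives $\|R-B\|_{c,2}\le\|R\|_{c,2}$, and so $\|B\|_{c,2}\le10\delta$. Since $H/2\in\mathcal K$, Lemma 1 gives

$$\|\Delta H\|_{c,2}\le2\varepsilon\delta,\qquad\|\Gamma^{1/2}H\|_{c,2}\le6\varepsilon\delta.$$

We next show that the columns of $R$ and $B$ are nearly orthogonal. Write $R=\mathcal P_\Omega Z-W\circ F+Q$. For the first part use (9) with $h=H_j$. For the second use $W_{ij}^2\le W_{ij}$ and the semidefinite constraint. This gives

$$\begin{aligned}|\langle R_j,B_j\rangle|\le{}&\|Z_j\|_2\big(\varepsilon\|B_j\|_2+2\|\Delta H_j\|_2\big)\\&+\|F_j\|_2\big(\sqrt2\,\varepsilon\|B_j\|_2+\|\Gamma^{1/2}H_j\|_2\big)+\|Q_j\|_2\|B_j\|_2.\end{aligned}$$

By Hölder's inequality, the vector of these inner products has $l_{p/2}$ norm at most $(4\cdot14+2\cdot21+20)\varepsilon\delta^2=118\varepsilon\delta^2$.

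Put $x=\|R\|_{c,2}$ and $y=\|B\|_{c,2}$, and take $l_{p/2}$ norms in the identity

$$\|R_j\|_2^2+\|B_j\|_2^2=\|R_j-B_j\|_2^2+2\langle R_j,B_j\rangle.$$

Since $2\le p\le4$, we obtain

$$(x^4+y^4)^{1/2}\le(x^p+y^p)^{2/p}\le x^2+236\varepsilon\delta^2.$$

As $x\le5\delta$, it follows that $y^4\le12000\varepsilon\delta^4$, so $y\le\delta/9$. Finally $\hat L-L^*=B-\Delta P_*$, so the error is at most $\delta/9+\varepsilon\delta\le\delta/5$. ∎

*Proof of Lemma 5.* We first dualize (4). Its right side is the support function of the compact convex set

$$\{G-F:\ G\in\mathcal T^\perp,\ \|G\|\le\lambda,\ \mathcal P_\Omega F=0,\ \|F\|_\infty\le\tfrac12\}.$$

So this set contains every matrix $J$ supported on $\Omega$ with $\|J\|_\infty\le1$. Each such $J$ therefore has a *certificate* $G^J$, satisfying

$$\mathcal P_\Omega G^J=J,\qquad\|\mathcal P_{\Omega^c}G^J\|_\infty\le\tfrac12,\qquad\|G^J\|\le\lambda,\qquad(G^J)^TL^*=0.$$

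Unlike a certificate for (1), it has no component $UV^T$. Note that $(G^J)^TX=-(G^J)^T\Delta$.

Let $G^*$ be a certificate for $\operatorname{sign}(S^*)$, and put $\zeta=\varepsilon\beta\delta$. By (6) and (8),

$$\|\mathcal E\|_{c,1}\le\zeta,\qquad\sqrt\nu\,\lambda\eta=\beta\nu^\gamma\eta\le\zeta.$$

For feasibility, take $P=P_*$, $A=\Delta P_*$, $\Gamma=\Delta\Delta^T$ and $G=G^*$. Then $XP+A=L^*$ and $\langle G_j^*,M_j\rangle\ge\|S_j^*\|_1-\|\mathcal E_j\|_1$. The $j$th bracket in (3) is thus at most $2\|\mathcal E_j\|_1$, so (3) holds. The other constraints follow from $\|\Delta\|_{S_p}\le\eta$, from $P_*\in\mathcal K$, and from the properties of $G^*$.

Now take any feasible point and let $Z=L^*-XP-A$. Every certificate satisfies

$$(G^J)^TZ=(G^J)^T\Delta P-(G^J)^TA,\qquad|\langle G_j^J,A_j\rangle|\le\sqrt\nu\,\|\Gamma^{1/2}G_j^J\|_2.$$

For the matrix $G$ found in Step C, we have $\|G^TL^*\|_{S_p}\le2\lambda\eta$ and $G^TL^*=G^TL^*P_*$. Lemma 1 now gives

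$$\|\operatorname{diag}((G^J)^TZ)\|_p\le2\zeta,\qquad\|\operatorname{diag}(G^TL^*)\|_p\le2\zeta. \tag{10}$$

We have $M-\hat L=S^*+Z+\mathcal E$. Treating the entries inside and outside $\Omega$ separately,

$$\|M_j-\hat L_j\|_1\ge\|S_j^*\|_1+\langle G_j^*,Z_j\rangle+\tfrac12\|(\mathcal P_{\Omega^c}Z)_j\|_1-\|\mathcal E_j\|_1.$$

Since $\|G\|_\infty\le1$, we also have

$$\langle G_j,M_j\rangle\le\|S_j^*\|_1+\langle G_j,L_j^*\rangle+\|\mathcal E_j\|_1.$$

Subtracting cancels $\|S_j^*\|_1$. Taking $l_p$ norms and using (3) and (10) gives $\frac12\|\mathcal P_{\Omega^c}Z\|_{c,1}\le8\zeta$.

For the entries in $\Omega$, take $J=\operatorname{sign}(\mathcal P_\Omega Z)$. Then

$$\|(\mathcal P_\Omega Z)_j\|_1\le\langle G_j^J,Z_j\rangle+\tfrac12\|(\mathcal P_{\Omega^c}Z)_j\|_1,$$

so $\|\mathcal P_\Omega Z\|_{c,1}\le10\zeta$. In total, $\|Z\|_{c,1}\le26\zeta\le\beta\delta/5$. ∎

## 4 Results for Specific Models

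We now verify the hypotheses of Theorem 1 for two models of $\Omega$. We state the conclusions for $\mathcal E=0$. The noise bound of Theorem 1 holds under the same hypotheses.

The initial radius can be computed from the data. The ROP gives $(1-\varepsilon^2)\|L_j^*\|_2^2\le\|M_j\|_2^2$, so $\|L^*\|_F\le2\|M\|_F$. We have $\nu\ge1/d$, and we will take $\lambda\ge1$. Therefore

$$d^{-1/4}\|Z\|_F\le|||Z|||\le d\,\|Z\|_F.$$

With $\delta_0=2d\|M\|_F$, Theorem 1 yields

$$\|L^k-L^*\|_F\le2^{1-k}d^{5/4}\|M\|_F\qquad\text{for all }k. \tag{11}$$

### 4.1 Deterministic Corruption Patterns

We say that $\Omega$ has *codegree* at most $t$ if any two distinct rows are both corrupted in at most $t$ columns, and any two distinct columns are both corrupted in at most $t$ rows.

**Theorem 2.** *There is a universal $c>0$ with the following property. Let $L^*$ satisfy (2) with $\mu r\le cd$. Suppose that $(L^*,\Omega)$ satisfies the $c$-ROP and that $\Omega$ has codegree at most $cd/(\mu r)$. Then for every $S^*$ supported on $\Omega$, Algorithm 1 with $p=4$, $\alpha=0$ and $\tau=c/\nu$ satisfies (11).*

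*Proof.* Let $R^{ij}_{kl}$ be the indicator in Definition 3 for $k\ne i$ and $l\ne j$, and zero otherwise. Its row and column sums are at most the codegree, so $\|R^{ij}\|\le\tau$. Thus $\Omega$ is $(0,\tau)$-mixing. Also $K\nu=\nu+c\le2c$, so the hypotheses of Theorem 1 hold for small $c$. ∎

A pattern with at most $cm$ entries in each row and column satisfies both conditions on $\Omega$, because $u_i^2\le\nu\|u\|_2^2$ in the column space, and likewise in the row space. So Theorem 2 contains the classical guarantee, up to the constant. It also covers much denser patterns: the incidence matrix of a projective plane has codegree one and about $\sqrt d$ entries per row.

The codegree bound has the optimal order. Let $B_1,B_2$ be $m\times m$ blocks of ones on disjoint rows and columns. Both $(L^*,S^*)=(B_1,B_2)$ and $(B_1+B_2,0)$ satisfy (2) and the $0$-ROP, and both have codegree at most $m$. They give the same observation.

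### 4.2 Random Corruption Patterns

**Theorem 3.** *There are universal constants $c,C>0$ with the following property. Fix $L^*$ satisfying (2), and let $\Omega$ contain each entry independently with probability $\alpha>0$. Suppose that*

$$m=\frac d{\mu r}\ge C\log d,\qquad\alpha\le\min\Big\{c,\ \frac{\sqrt d}{\mu r}\,e^{-C\sqrt{\log m}}\Big\}.$$

*Run Algorithm 1 with $p$ determined by $\gamma=1/\sqrt{\log m}$, and with $\tau,\lambda$ as in Lemma 6. With probability at least $1-d^{-10}$, the bound (11) holds simultaneously for all $S^*$ supported on $\Omega$.*

The values of $S^*$ may depend on $\Omega$ and may be zero. Hence only an upper bound on the corruption probability of each entry is needed. Rectangular matrices are covered by padding with zeros, with $\nu$ bounding the squared row norms of $U$ and $V$.

**Lemma 6.** *There are universal constants $c_0>0$ and $C_0\ge2$ with the following property. If $\alpha\le c_0$ and $\nu\log d\le c_0$, then with probability at least $1-d^{-10}$ the $\varepsilon^2$-ROP, the $(\alpha,\tau)$-mixing property and the $l_1$-ROP with constant $\lambda$ all hold, where*

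$$\tau=C_0\big(\alpha\sqrt d+\sqrt{\log d}\big),\qquad\lambda=C_0\big(\sqrt{\alpha d}+\sqrt{\log d}\big).$$

*Proof.* Since $\nu\ge1/d$, taking $c_0$ small makes $d$ large. We use three published results.

**(F1) Matrix Chernoff [19].** Consider a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $\nu$, whose mean is $\alpha I$. For $t\ge\alpha$, its norm exceeds $t$ with probability at most $r(e\alpha/t)^{t/\nu}$.

**(F2) Norm bound [20, Corollary 3.12 and Remark 3.13].** Let $B$ have at most $n\le d$ rows and columns, and independent centered entries that are bounded by $1$ and have variance at most $\alpha$. Then $\|B\|\le C_1(\sqrt{\alpha n}+\sqrt{\log d})$ with probability at least $1-d^{-20}$, for a universal $C_1\ge1$.

**(F3) Symmetrization and contraction [21, Lemma 6.3 and Theorem 4.12].** Let $\omega_a$ be independent Bernoulli$(\alpha)$ variables, and let $\xi_a$ be independent random signs. For a bounded set $\mathcal Z$ and a convex nondecreasing $\Phi\ge0$,

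$$\mathbb E\,\Phi\Big(\sup_{z\in\mathcal Z}\Big|\sum_a(\omega_a-\alpha)|z_a|\Big|\Big)\le\mathbb E\,\Phi\Big(4\sup_{z\in\mathcal Z}\Big|\sum_a\xi_a\omega_az_a\Big|\Big).$$

Write $\omega_{ij}$ for the indicator of $(i,j)\in\Omega$.

*ROP.* Apply (F1) to $\sum_i\omega_{ij}U_{i:}^TU_{i:}$ with $t=\varepsilon^2\ge e^2\alpha$. The failure probability is at most $de^{-\varepsilon^2/\nu}\le d^{-20}$. Take a union bound over the columns, and argue in the same way for the rows.

*Mixing.* Fix $(i,j)$ and condition on row $i$ and column $j$ of $\Omega$. Let

$$I=\{k\ne i:\omega_{kj}=1\},\qquad J=\{l\ne j:\omega_{il}=1\}.$$

By the scalar Chernoff bound, both sets have size $O(\alpha d+\log d)$, except with probability $d^{-20}$. Define $R^{ij}_{kl}=\omega_{kl}-\alpha$ on $I\times J$, and zero elsewhere. This matrix satisfies the inequality in Definition 3. The variables $\omega_{kl}$ with $k\ne i$ and $l\ne j$ are independent of the conditioning. So (F2) gives $\|R^{ij}\|\le\tau$, except with a further probability $d^{-20}$. Take a union bound over $(i,j)$.

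*$l_1$-ROP.* Let $\lambda_0=8C_1(\sqrt{\alpha d}+\sqrt{\log d})$, let $B_{ij}=\xi_{ij}\omega_{ij}$, and set

$$\mathcal Z=\{Z:\ \tfrac14\|Z\|_1+\lambda_0\|\mathcal P_{\mathcal T^\perp}Z\|_*\le1\}.$$

Since $\langle B,Z\rangle=\langle\mathcal P_{\mathcal T}B,Z\rangle+\langle B,\mathcal P_{\mathcal T^\perp}Z\rangle$,

$$\sup_{Z\in\mathcal Z}|\langle B,Z\rangle|\le Q:=\max\{4\|\mathcal P_{\mathcal T}B\|_\infty,\ \|B\|/\lambda_0\}\le4d.$$

By (2), $\|\mathcal P_{\mathcal T}(e_ie_j^T)\|_F^2\le2\nu$. Hoeffding's inequality then gives

$$\mathbb P\big(|(\mathcal P_{\mathcal T}B)_{ij}|>1/32\big)\le2e^{-1/(4096\nu)}.$$

Together with (F2), this shows that $\mathbb P(Q>1/8)\le2d^{-20}$. Apply (F3) with $\Phi(x)=(x-\frac12)_+$. By Markov's inequality, the supremum on its left side exceeds $1$ with probability at most $2\,\mathbb E\,\Phi(4Q)\le64d^{-19}$. Outside this event, homogeneity gives

$$\|\mathcal P_\Omega Z\|_1\le(\alpha+\tfrac14)\|Z\|_1+\lambda_0\|\mathcal P_{\mathcal T^\perp}Z\|_*\qquad\text{for all }Z.$$

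For $\alpha\le1/12$, this rearranges to (4) with constant $3\lambda_0/2\le\lambda$. The failure probabilities sum to less than $d^{-10}$. ∎

*Proof of Theorem 3.* By Lemma 6, it remains to check (5). Put $\ell=\sqrt{\log m}$, so that $\gamma=1/\ell$ and $m^\gamma=e^\ell$. For large $C$ we have $\ell\ge4$, and hence $p\in(2,4]$. Let $x=\alpha\sqrt d/m$, so that $x\le e^{-C\ell}$. Using $\nu\log d\le1$ and $\gamma\le1/4$,

$$K\nu=\nu+\tau\nu+\alpha\lambda^2\nu^{2-2\gamma}\le C_2\big(m^{-1/2}+x+x^2e^{2\ell}\big)$$

for a universal $C_2\ge1$. For $C\ge2$, the last two terms in parentheses are each at most $e^{-C\ell}$. Therefore

$$(K\nu)^\gamma\le(3C_2)^{1/4}\max\{e^{-\ell/2},e^{-C}\}.$$

Since $m\ge C\log d$, a large enough $C$ makes this at most $\varepsilon/400$. ∎

### 4.3 Comparison with the Convex Relaxation

The following elementary bound shows that the gap in Table 1 cannot be closed by a better analysis of (1).

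**Proposition 1.** *Let $L^*$ consist of $r$ disjoint diagonal $m\times m$ blocks of ones, so that (2) holds with $\nu=1/m$. Let $S^*$ have entries $\pm1$ on a set $\Omega$ with $|\Omega|>dm^2$. Then $L^*$ is not a minimizer of (1) for any $t>0$.*

*Proof.* We have $\|L^*\|_*=rm$ and $\|L^*\|_1=rm^2$. Suppose that $L^*$ is a minimizer. Comparison with $X=0$ gives

$$rm+t|\Omega|\le t(rm^2+|\Omega|),$$

so $t\ge1/m$. Comparison with $X=M$ gives

$$t|\Omega|\le\|M\|_*-\|L^*\|_*\le\|S^*\|_*\le\sqrt{d|\Omega|},$$

so $t<1/m$. This is a contradiction. ∎

A random pattern with $\alpha\ge2m^2/d=2d/(\mu r)^2$ has $|\Omega|>dm^2$ with probability at least $1-e^{-d/4}$. Now let $\mu r=d^{\theta}$ with $1/2<\theta<1$, and let $\alpha=d^{-a}$ with

$$\theta-\tfrac12<a<2\theta-1.$$

For large $d$, Algorithm 1 recovers each matrix satisfying (2) with high probability, whatever the corrupted values. In the same range, (1) fails on a positive semidefinite matrix of condition number one, even if $t$ is chosen with knowledge of $L^*$.

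## 5 Conclusions

The limit that joint incoherence places on the convex relaxation is not the limit of efficient low rank plus sparse separation. Under standard incoherence alone, a polynomial time method tolerates nearly the square root of the corruption rate at which (1) fails. Under restricted orthogonality, it is enough to bound the overlap between corrupted rows and between corrupted columns.

Our boundary meets the planted clique barrier of [6] at $\mu r=d^{1/2+o(1)}$. We do not know whether it is the computational threshold at larger ranks. We have treated only fully observed matrices, and we do not claim that the noise bound is minimax optimal. The convex programs are large and the constants are far from practical, so we report no experiments. It remains open whether a first order method, such as the proximal gradient scheme of [1] with a regularizer that penalizes four-cycles, can reach the same rate.
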